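\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\E}{\mathbb{E}}

\title{Betting on Single-or-Sample: A Short Proof of the\\
Online MMS Guarantee for Submodular Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dividing $m$ indivisible goods among a known number of agents
who arrive one at a time, with monotone submodular valuations fixed by an
oblivious adversary. Chawla, Huang, Kulkarni, Mehta and Shahkar proved that,
with probability at least $0.423$, their Single-or-Sample algorithm gives
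every agent at least $1/24$ of her maximin share (MMS). Each agent's own
guarantee holds however the others behave.

We give a short proof of this theorem, with the same algorithm and
constants. The concentration machinery for adaptive sampling in the original
proof is replaced by one product of ratios, each of conditional mean one.
The same product yields a further result: for every $c\in(0,1/30]$, the
algorithm with suitable parameters gives all submodular agents $c$-MMS with
probability at least $1-900c^2$. By a known lower bound, this failure
probability is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

Picture a food bank that opens with a fixed stock and a list of households
to serve. Each household states its needs at the counter and leaves with a
parcel that cannot be recalled. The staff want the last household to be
treated fairly, although they must serve everyone else before learning what
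it wants.

In the corresponding model, $n$ agents arrive in sequence, and each
irrevocably receives some of $m$ indivisible goods. The fairness benchmark
is the \emph{maximin share} \cite{Budish}: the largest value $\mu$ such that
the goods can be split into $n$ bundles, each worth at least $\mu$ to the
agent.

Chawla, Huang, Kulkarni, Mehta and Shahkar \cite{CHKMS} gave the first
guarantee in this model that needs no information about future valuations.
Their main theorem concerns submodular agents. Its algorithm, Single-or-Sample,
lets an agent either take one good or draw one random good from each of a
sequence of buckets. She chooses the buckets adaptively, so the goods that
survive need not be negatively associated. The analysis therefore bounds
joint inclusion probabilities, converts these into moment generating
function bounds, and composes the latter over the rounds. This raises a
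question:
\begin{quote}\itshape
Can the guarantee be proved by looking at only one random draw at a time?
\end{quote}

We show that it can. Theorem~\ref{thm:main} is the main theorem of
\cite{CHKMS} (their Theorem~4.1) at full strength. Our proof has two short
lemmas, and the only probabilistic tools it uses are iterated expectation
and Markov's inequality. The same lemmas give the optimal order of the
failure probability as the approximation factor tends to zero; see
Table~\ref{tab:results}. We do not revisit the XOS results of \cite{CHKMS}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Valuations} & \textbf{(MMS factor, success probability)} &
\textbf{Reference}\\
\hline\hline
Binary additive & $(c,\,1-c^2/5)$ is impossible, $0<c\le1$ &
\cite[Theorem 2.1]{CHKMS}\\ \hline
Additive & $(c,\,1-85c^2)$, $0<c\le1/15$ & \cite{LWW}\\ \hline
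Submodular & $(1/24,\,0.423)$ &
\cite{CHKMS}; reproved in Section~\ref{sec:main}\\ \hline
Submodular & $(c,\,1-900c^2)$, $0<c\le1/30$ &
Corollary~\ref{cor:tradeoff}\\ \hline
\end{tabular}
\caption{Guarantees for all agents at once, against an oblivious adversary.
In the last two rows, an agent's MMS value must be known when she arrives.}
\label{tab:results}
\end{table}

\subsection{Technical Overview}

Let $N$ be $n$ minus the number of agents who have so far opted for a single
good. In the main theorem, buckets have size $4N$. Fix an agent who has yet
to arrive.

\paragraph{What failure means.}
Following \cite{CHKMS}, we track $N$ of her MMS bundles and spread one unit
of weight over each. If she fails, then more than $5N/8$ of this weight was
drawn by her predecessors. This deterministic step
(Lemma~\ref{lem:greedy}) is a shortened form of their Lemma~4.3.

\paragraph{A fair bet on each draw.}
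Imagine a gambler who bets on the agent's bad luck. When a good of weight
$x$ is drawn, his wealth is multiplied by $1+4x$. To make the bet fair, it
is also divided by the average of this multiplier over the bucket. The
buckets of a round are disjoint, and this keeps the product of the round's
divisors below $e$. If the agent fails, the multipliers come to more than
$5^{5N/8}>e^N$, while fewer than $N$ rounds have been paid for. So failure
makes the gambler rich, which is unlikely in a fair game.

\paragraph{What the bet replaces.}
Each bet is priced after its bucket is named, so adaptivity needs no
separate treatment. The resulting Lemma~\ref{lem:bet} takes the place of the
upper-cylinder bounds (Lemmas~B.1 and~B.2), the weighted moment bound
(Lemma~B.4), the composition lemma (Lemma~2.4) and the deficit estimate
(Lemma~4.4) in the proof of \cite{CHKMS}.

\paragraph{Organization.}
Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:main} proves the
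main theorem, and Section~\ref{sec:tradeoff} derives the quadratic tradeoff.
Section~\ref{sec:related} discusses earlier work.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Instance.}
Write $[n]=\{1,\dots,n\}$. The goods are $[m]$, and agent $i\in[n]$ arrives
in round $i$. Her valuation $v_i:2^{[m]}\to\mathbb R_+$ is monotone, with
$v_i(\emptyset)=0$. The allocator knows $n$, and all valuations are fixed
before any random choice is made.

\begin{definition}[Maximin share]
Let $\MMS_i=\max\min_h v_i(P_h)$, where the maximum is over partitions
$(P_1,\dots,P_n)$ of $[m]$. A partition attaining it is an \emph{MMS
partition}. An algorithm is \emph{$(\alpha,\beta)$-competitive} if, with
probability at least $\beta$, every agent $i$ receives value at least
$\alpha\,\MMS_i$.
\end{definition}

\paragraph{Submodular valuations.}
Let $v(g\mid S)=v(S\cup\{g\})-v(S)$. A monotone valuation $v$ is
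\emph{submodular} if $v(g\mid T)\le v(g\mid S)$ whenever $S\subseteq T$.
Adding the goods of $S$ to a set $A$ one by one shows that
\begin{equation}\label{eq:submod}
v(S)\le v(A\cup S)\le v(A)+\sum_{g\in S}v(g\mid A).
\end{equation}

\paragraph{Supporting weights.}
For weights $w$ on goods, write $w(S)=\sum_{g\in S}w(g)$. If $v$ is
submodular and $v(P)\ge1$, there are weights $w:P\to[0,1]$ with
\begin{equation}\label{eq:weights}
w(P)=1\qquad\text{and}\qquad w(S)\le v(S)\quad\text{for all }S\subseteq P.
\end{equation}
Indeed, order $P$, let $P_{<g}$ be the set of goods before $g$, and put
$w(g)=v(g\mid P_{<g})/v(P)$, as in \cite{LLN}. These weights sum to one, and
$w(S)\le\sum_{g\in S}v(g\mid S\cap P_{<g})=v(S)$.

\section{Main Result: A Short Proof for Submodular Valuations}
\label{sec:main}

Algorithm~\ref{alg:sos} restates Algorithm~2 of \cite{CHKMS}. The agents'
choices may be randomized and may depend on the instance and on all earlier
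events. Each draw is uniform on its bucket, conditioned on everything that
precedes it.

\begin{algorithm}[ht]
\caption{Single-or-Sample, with an integer parameter $k\ge1$}
\label{alg:sos}
\begin{algorithmic}[1]
\State $R\gets[m]$, \ $N\gets n$
\For{$i=1,\dots,n$}
  \If{agent $i$ asks for a \emph{special round}}
    \State she takes one good of her choice out of $R$, and $N\gets N-1$
  \Else\Comment{a \emph{sampling round}}
    \State $G\gets R$
    \While{$|G|\ge kN$}
      \State she names a \emph{bucket} $B\subseteq G$ with $|B|=kN$
      \State draw $g\in B$ uniformly at random and give it to her
      \State $R\gets R\setminus\{g\}$, \ $G\gets G\setminus B$
    \EndWhile
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The safe strategy and its guarantee}

\begin{definition}[Safe strategy with threshold $\tau>0$ \cite{CHKMS}]
If some good of $R$ is worth at least $\tau\,\MMS_i$ to agent $i$, she takes
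a most valuable good in a special round. Otherwise she samples, each time
naming $kN$ goods of $G$ with the highest marginal values relative to what
she already holds.
\end{definition}

\begin{theorem}[{\cite[Theorem 4.1]{CHKMS}}]\label{thm:main}
Let $k=4$, $\tau=1/24$ and $q_i=5^{-5(n-i+1)/8}$. On every instance:
\begin{itemize}
\item If agent $i$ is submodular and plays the safe strategy, she receives
value at least $\MMS_i/24$ with probability at least $1-q_i$, whatever the
other agents do.
\item $\sum_{i=1}^n q_i<0.577$.
\end{itemize}
\end{theorem}

By a union bound, the algorithm is therefore $(1/24,\,0.423)$-competitive
when all agents are submodular and play safely.

\subsection{Analysis of one agent}\label{sec:one}

In this subsection $k$ and $\tau$ are arbitrary. Fix a submodular agent $i$
who plays safely, and write $v=v_i$. There is nothing to prove if
$\MMS_i=0$, so rescale $v$ to make $\MMS_i=1$. She \emph{fails} if her
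bundle is worth less than $\tau$. Fix an MMS partition for her, and put
weights $w$ satisfying \eqref{eq:weights} on each of its bundles.

All $n$ bundles start out \emph{active}. After each special round $j<i$,
retire one active bundle: the one containing the good taken, if there is
one, and any one otherwise. Let $R_j$ and $N_j$ be the values of $R$ and $N$
at the start of round $j\le i$. Exactly $N_j\ge1$ bundles are then active,
so their union $U_j$ satisfies $w(U_j)=N_j$. If $r$ is the number of
sampling rounds before round $i$, then
\begin{equation}\label{eq:count}
N_i=n-(i-1-r)=(n-i+1)+r.
\end{equation}
Call $L=U_i\setminus R_i$ the set of \emph{lost} goods. A good taken in a
special round before round $i$ is not in $U_i$. Hence every lost good was
drawn in some sampling round $j<i$, and it lies in $U_j\supseteq U_i$.

\begin{lemma}[Failure requires a large loss]\label{lem:greedy}
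If agent $i$ fails, then $w(L)>\bigl(1-(2k+1)\tau\bigr)N_i$.
\end{lemma}

\begin{proof}
Let $A$ be her bundle. Since $v(A)<\tau$, she sampled, and every good of
$R_i$ is worth less than $\tau$. Let $B_1,\dots,B_\ell$ be her buckets,
where $\ell\ge0$, and let $B_{\ell+1}$ be the rest of $R_i$. Each of these
sets has at most $kN_i$ goods. Let $\Delta_s$ be the value she gains from
her $s$th draw, and put $\Delta_0=\tau$.

Every $g\in B_{s+1}$ has $v(g\mid A)\le\Delta_s$. For $s=0$ this holds
because $v(\{g\})<\tau$. For $s\ge1$, the good $g$ was passed over when
$B_s$ was formed. Its marginal value was then at most that of the good drawn
from $B_s$, and it cannot have grown since. Therefore
$\sum_{g\in R_i}v(g\mid A)\le kN_i(\tau+v(A))$.

Now apply \eqref{eq:weights} and \eqref{eq:submod} to $P\cap R_i$, and sum
over the $N_i$ disjoint active bundles $P$:
\[
N_i-w(L)=w(U_i\cap R_i)\le N_i\,v(A)+kN_i\bigl(\tau+v(A)\bigr)
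<(2k+1)\tau N_i.\qedhere
\]
\end{proof}

\begin{lemma}[The fair bet]\label{lem:bet}
Let $\Phi=\prod_{g\in L}(1+k\,w(g))$. Whatever the other agents do,
$\E[e^{-r}\Phi]\le1$.
\end{lemma}

\begin{proof}
Let $w_j$ equal $w$ on $U_j$ and $0$ elsewhere. To each draw in a round
$j<i$, with bucket $B$ and outcome $g$, attach the ratio
\[
\frac{1+k\,w_j(g)}{1+w_j(B)/N_j}.
\]
Just before the draw, $B$, $w_j$ and $N_j$ are determined, and $g$ is
uniform among the $kN_j$ goods of $B$. So the denominator is the conditional
mean of the numerator, and the ratio has conditional mean one. There are at
most $m$ draws; pad the list of ratios with ones to length $m$. By iterated
expectation, the product $Z$ of all the ratios has $\E[Z]=1$.

It remains to see that $Z\ge e^{-r}\Phi$ on every run. The numerators are
all at least one, and they include $1+k\,w(g)$ for each $g\in L$, so their
product is at least $\Phi$. The buckets of a sampling round $j$ are
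disjoint, so by $1+x\le e^x$ the denominators of that round multiply to at
most $\exp(w(U_j)/N_j)=e$. There are $r$ such rounds.
\end{proof}

\subsection{Summing the failure probabilities (Proof of Theorem~\ref{thm:main})}

Take $k=4$ and $\tau=1/24$, and let $\rho=5^{5/8}>2.734>e$. If agent $i$
fails, Lemma~\ref{lem:greedy} gives $w(L)>5N_i/8$. By convexity,
$1+4x\ge5^x$ on $[0,1]$. So on failure, using \eqref{eq:count},
\[
e^{-r}\Phi\;\ge\;\rho^{-r}\,5^{w(L)}\;>\;\rho^{N_i-r}\;=\;\rho^{\,n-i+1}.
\]
By Lemma~\ref{lem:bet} and Markov's inequality, she fails with probability
at most $\rho^{-(n-i+1)}=q_i$. Finally,
$\sum_i q_i<1/(\rho-1)<1/1.734<0.577$.\qed

\section{An Additional Property: The Quadratic Tradeoff}\label{sec:tradeoff}

With larger buckets, the two lemmas give failure probability $O(1/k^2)$. The
reason is that an agent cannot fail unless at least two of her goods are
lost.

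\begin{theorem}\label{thm:tradeoff}
Let $k\ge4$ and $\tau=1/(6k+3)$. Whatever the other agents do, a submodular
agent $i$ who plays safely receives less than $\tau\,\MMS_i$ with
probability at most $9e^{i+1-n}/(2(k+1)^2)$. These bounds sum to less than
$20/(k+1)^2$.
\end{theorem}

\begin{proof}
Keep the notation of Section~\ref{sec:one}, and suppose that agent $i$
fails. Lemma~\ref{lem:greedy} gives $w(L)>2N_i/3$. In particular
$L\ne\emptyset$, so $r\ge1$, and $N_i\ge2$ by \eqref{eq:count}. We claim
that
\begin{equation}\label{eq:quad}
\Phi\ge\tfrac29(k+1)^2e^{N_i-2}.
\end{equation}

If $N_i\ge3$, use $1+kx\ge(k+1)^x$ on $[0,1]$ and
$(k+1)^{2/3}\ge5^{2/3}>e$. These give
$\Phi\ge(k+1)^{2N_i/3}\ge(k+1)^2e^{N_i-3}$, which suffices because
$1/e>2/9$.

If $N_i=2$, then $w(L)>4/3$. Since weights lie in $[0,1]$, the sum of
$w(g)w(g')$ over unordered pairs of distinct lost goods is at least
$(w(L)^2-w(L))/2>2/9$. Expanding the product gives
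$\Phi\ge1+\frac43k+\frac29k^2\ge\frac29(k+1)^2$. This proves
\eqref{eq:quad}.

By \eqref{eq:count} and \eqref{eq:quad}, failure implies
$e^{-r}\Phi\ge\frac29(k+1)^2e^{n-i-1}$. Lemma~\ref{lem:bet} and Markov's
inequality give the bound for agent $i$. The bound on the sum follows from
$\frac92\cdot\frac{e^2}{e-1}<20$.
\end{proof}

\begin{corollary}\label{cor:tradeoff}
For every $c\in(0,1/30]$ there are $k$ and $\tau$ for which
Algorithm~\ref{alg:sos} is $(c,\,1-900c^2)$-competitive when all agents are
submodular and play safely.
\end{corollary}

\begin{proof}
Let $k$ be the largest integer with $6k+3\le1/c$, and let $\tau=1/(6k+3)$.
Then $k\ge4$, $\tau\ge c$, and $1/c<6(k+1)+3\le6.6(k+1)$. By
Theorem~\ref{thm:tradeoff} and a union bound, some agent fails with
probability less than $20(6.6c)^2<900c^2$.
\end{proof}

The order $c^2$ is optimal. By \cite[Theorem~2.1]{CHKMS}, for every
$c\in(0,1]$, no randomized online algorithm is $(c,\,1-c^2/5)$-competitive
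against an oblivious adversary, even for binary additive valuations.

\section{Related Work}\label{sec:related}

\noindent\textit{MMS with agent arrivals.}
Kulkarni, Mehta and Shahkar \cite{KMS} studied arriving additive agents
whose possible valuations are known in advance. The closest work to this
note is \cite{CHKMS}. The algorithm, the safe strategy and
Theorem~\ref{thm:main} are due to its authors. So are the use of supporting
weights, the retirement of bundles, and the charging argument behind
Lemma~\ref{lem:greedy}. They use a supermartingale across rounds, and they
remark that their concentration step could be phrased with multiplicative
supermartingales in the style of Kuszmaul and Qi \cite{KQ}. What we add is
the exactly fair bet on each draw. It handles adaptivity within and across
rounds in one step, and it controls the product $\Phi$ in place of the
smaller quantity $(k+1)^{w(L)}$. The case $N_i=2$ of
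Theorem~\ref{thm:tradeoff} depends on this difference.

\medskip\noindent\textit{The quadratic tradeoff.}
Li, Wang and Wu \cite{LWW} obtained success probability $1-85c^2$ for
additive goods and $c\le1/15$. Corollary~\ref{cor:tradeoff} has a worse
constant but covers submodular valuations, for which we know of no earlier
$O(c^2)$ bound.

\medskip\noindent\textit{Betting and random greedy.}
Proving that an event is rare by exhibiting a fair betting strategy that
profits from it is a classical method, due to Ville \cite{Ville}.
Waudby-Smith and Ramdas \cite{WR} develop it for bounded random variables,
using products of linear factors as we do. Drawing uniformly among the goods
of highest marginal value is the random greedy rule of Buchbinder, Feldman,
Naor and Schwartz \cite{BFNS}.

\section{AI Disclosure}
This note was written by an AI system. Its proofs have not been refereed or
machine-checked.

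\end{document}
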